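# Optimal Anytime Rates for Doubly Random Parallel Stochastic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random parallel stochastic algorithm (RAPSA) trains a model by updating a random fraction $r$ of its coordinate blocks from randomly drawn samples. Suppose the objective is smooth and $m$-strongly convex, with gradient variance $\sigma^2$ at the optimum. Without knowledge of the horizon, existing bounds on the expected error of the current iterate exceed the optimal order $\sigma^2/(rmt)$ by the condition number or by $\log t$. This is so even for stochastic gradient descent. We remove both factors, in every dimension, and show that: (i) After a linear warm-up of the stepsize, the error at every iteration is at most $12\sigma^2/(rmt)$ plus a transient of order $t^{-3}$. No stepsizes improve the first term by more than a constant factor. (ii) With the original stepsizes, the asymptotic constant does not depend on the smoothness parameter, and it can be brought within $25\%$ of the best possible. (iii) Without strong convexity, a sawtooth schedule gives every iterate the rate of the averaged iterate. The proofs use that the samples are identically distributed, and we show that (i) is impossible without this property.

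## I. Introduction

Training a model on $N$ examples usually amounts to minimizing an average of losses $f_n:\mathbb R^p\to\mathbb R$,

$$x^*:=\operatorname*{argmin}_x F(x),\qquad F(x):=\frac1N\sum_{n=1}^N f_n(x).\tag{1}$$

When $N$ and $p$ are both large, an iteration can afford neither all examples nor all coordinates. Mokhtari, Koppel, and Ribeiro introduced RAPSA for this regime [1] and later gave asynchronous and quasi-Newton versions [2]. Each of $I$ processors updates one of $B$ blocks from its own samples, so a fraction $r=I/B$ of the blocks moves per iteration. With a single block, RAPSA is stochastic gradient descent (SGD).

The main theorem of [1] takes $F$ to be $m$-strongly convex with $M$-Lipschitz gradient, and the stochastic gradients to have second moment at most $K$. For stepsizes $\gamma T_0/(t+T_0)$ with $c:=rm\gamma T_0>1/2$, it gives almost sure convergence and

$$\mathbb E[F(x^t)-F(x^*)]\le\frac1{t+T_0}\max\Big\{\frac Mm\cdot\frac{c^2}{4c-2}\cdot\frac K{rm},\ T_0\big(F(x^0)-F(x^*)\big)\Big\}.\tag{2}$$

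The noise term carries the condition number $\kappa=M/m$, which is large in weakly regularized problems. We ask whether it can be removed.

The same factor appears in the standard analysis of SGD [3]. It also appears when the distance bounds of [4], [5], which need no uniform bound $K$, are converted into objective errors. A second line of analysis, begun in [6] and carried to smooth strongly convex problems in [7], pays $\log t$ instead. To our knowledge, the best noise term that holds at all times for general smooth strongly convex problems is therefore of order $\min\{\kappa,\log t\}\,\sigma^2/(mt)$. The extra factor can be avoided by averaging the iterates [8] or by tuning the stepsizes to one prescribed horizon [9]. For nonsmooth objectives, a logarithmic loss is unavoidable with standard stepsizes [10], and in fact with every horizon-free schedule [11], [12].

For smooth convex losses, the last-iterate bounds of [13]–[15] also contain logarithms, and it is asked in [14], [15] whether these are necessary. Identical distribution of the samples has been used to remove them for Lipschitz problems with a constant stepsize, in dimension one [16] and with constants that grow with the dimension [17]. The work closest to ours in technique is that of Schliserman and Koren [15]. Building on stability arguments [18], they couple SGD with a copy from which some updates are deleted, and observe that the copy is distributed as an earlier iterate. For constant stepsizes they obtain the averaged rate up to a factor $\log^3t$.

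We use the coupling of [15] with a lag of one iteration and with stepsizes that vary (Section II). Two observations are new. First, the effect of the mismatch between the stepsizes of the two copies is exactly the increment of a scalar sequence, multiplied by the stepsize increment. Second, the lag can be created at no cost when the schedule starts from zero. Together they give a Lyapunov recursion whose noise term contains no smoothness constant (Section III). We then show that the resulting rate is optimal, and that it cannot be derived from unbiasedness and a variance bound alone (Section IV).

## II. Random Parallel Stochastic Algorithm with Warm-Up

As in [1], we allow an arbitrary distribution of instantaneous functions $f(\cdot,\theta)$ and consider

$$x^*\in\operatorname*{argmin}_xF(x),\qquad F(x):=\mathbb E_\theta[f(x,\theta)].\tag{3}$$

For a mini-batch $\Theta$ of $L$ independent copies of $\theta$, let $\nabla f(x,\Theta)$ be the average of the $L$ gradients. Split $x$ into blocks $x_1,\dots,x_B$. At iteration $t$, a set $\mathcal I^t$ of $I$ blocks is drawn uniformly, and each selected block $b$ receives an independent mini-batch $\Theta_b^t$. All draws are independent across iterations.

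Let $G^t(x)$ be the vector whose block $b$ equals $r^{-1}\nabla_{x_b}f(x,\Theta^t_b)$ if $b\in\mathcal I^t$, and zero otherwise. RAPSA with stepsizes $\gamma_t\ge0$ is the recursion

$$x^{t+1}=x^t-\eta_tG^t(x^t),\qquad\eta_t:=r\gamma_t.\tag{4}$$

The random maps $G^t$ are independent and identically distributed. The schedule analyzed in [1] is

$$\gamma_t=\frac{\gamma T_0}{t+T_0}.\tag{5}$$

Our main result puts a linear warm-up and an optional plateau in front of it. For integers $1\le T_0\le T_1$, where $T_1=\infty$ is also allowed, set

$$\gamma_t=\begin{cases}\gamma t/T_0,&0\le t\le T_0,\\ \gamma,&T_0\le t\le T_1,\\ \gamma T_0/(t-T_1+T_0),&t\ge T_1.\end{cases}\tag{6}$$

For both schedules we write $c:=rm\gamma T_0$. Neither involves a horizon, and the processors do the same work under each.

## III. Convergence Analysis

Write $\mathcal B(x,y):=F(x)-F(y)-\nabla F(y)^T(x-y)$. Our finite-time results rest on three assumptions.

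**Assumption 1.** The functions $f(\cdot,\theta)$ are differentiable, $\nabla F=\mathbb E\nabla f(\cdot,\theta)$, and $F$ has a minimizer $x^*$. Moreover, $\mathcal B(x,y)\ge\frac m2\|x-y\|^2$ for all $x,y$, where $m>0$ unless stated otherwise.

**Assumption 2.** There is a constant $\Lambda>0$ such that, for all $x,y$,

$$\mathbb E\|\nabla f(x,\Theta)-\nabla f(y,\Theta)\|^2\le2\Lambda\,\mathcal B(x,y).\tag{7}$$

**Assumption 3.** The variance at the optimum, $\sigma^2:=\mathbb E\|\nabla f(x^*,\Theta)\|^2$, is finite.

Assumption 2 holds whenever every $f(\cdot,\theta)$ is convex with $\Lambda$-Lipschitz gradient. This is the setting of [13]–[15] and of both regression experiments in [1]. By Jensen's inequality, (7) implies that $\nabla F$ is $\Lambda$-Lipschitz, so it asks for more smoothness than [1] does. In exchange, Assumption 3 concerns a single point. The uniform bound $K$ of [1] would give $\sigma^2\le K/L$, but such a bound cannot hold on all of $\mathbb R^p$ for a strongly convex $F$ [4].

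We first record how block selection enters. Set $\ell:=\Lambda/r$ and $s^2:=\sigma^2/r$, so that $\ell\eta_t=\Lambda\gamma_t$ and $s^2\eta_t=\sigma^2\gamma_t$.

**Lemma 1.** For fixed $x,y$ we have $\mathbb E G^t(x)=\nabla F(x)$ and

$$\mathbb E\|G^t(x)\|^2=\tfrac1r\mathbb E\|\nabla f(x,\Theta)\|^2,\qquad\mathbb E\|G^t(x)-G^t(y)\|^2=\tfrac1r\mathbb E\|\nabla f(x,\Theta)-\nabla f(y,\Theta)\|^2.\tag{8}$$

*Proof:* See Appendix A.

The analysis follows the sequences

$$e_t:=\mathbb E[F(x^t)-F(x^*)],\quad D_t:=\mathbb E\|x^t-x^*\|^2,\quad q_t:=\mathbb E\|G^t(x^t)\|^2,\quad\phi_t:=e_t-\tfrac12\eta_tq_t.\tag{9}$$

It also uses a run that is one iteration ahead. Let $\tilde G$ be one more independent copy of $G^0$, and define

$$y^0:=x^0-\eta_0\tilde G(x^0),\qquad y^{t+1}:=y^t-\eta_{t+1}G^t(y^t),\qquad d_t:=\mathbb E\|y^t-x^t\|^2.\tag{10}$$

Since the maps are identically distributed, $y^t$ has the law of $x^{t+1}$. It shares its samples with $x^t$, however, so it can be much closer to $x^t$ than $x^{t+1}$ is.

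**Lemma 2.** Let Assumptions 1–3 hold with $m\ge0$, and let $\gamma_t\le1/(4\Lambda)$ for all $t$. The point $x^0$ may be random, provided it is square integrable and independent of the maps. Then, for all $t\ge0$,

$$d_{t+1}\le\big(1-m\eta_{t+1}-\tfrac34m\eta_t\big)d_t-2(\eta_{t+1}-\eta_t)(\phi_{t+1}-\phi_t),\tag{11}$$

$$2\eta_t\phi_t\le(1-m\eta_t)D_t-D_{t+1}\le2\sqrt{D_td_t}-m\eta_tD_t-d_t,\tag{12}$$

$$0\le e_t\le2\phi_t+2s^2\eta_t.\tag{13}$$

*Proof:* See Appendix A.

By (12) and (13), the error is small whenever $d_t$ is small. Inequality (11) controls $d_t$, and its last term telescopes while the stepsize grows linearly. After a rescaling, it also telescopes while the stepsize decays harmonically.

**Proposition 1.** In the setting of Lemma 2 with $m>0$, suppose that $\gamma_t=\gamma T_0/\tau_t$ for all $t\ge T_1$, where $T_1\ge0$, $\tau_t:=t-T_1+T_0$, and $c=rm\gamma T_0\ge3$. Define

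$$V_t:=\frac{m\tau_t(\tau_t-1)}{2c}\,d_t-\phi_t-2\sigma^2\gamma_t.\tag{14}$$

Then, for all $t\ge T_1$,

$$V_{t+1}\le(1-rm\gamma_t)V_t\qquad\text{and}\qquad e_t\le V_t+4\sigma^2\gamma_t.\tag{15}$$

*Proof:* See Appendix B.

It remains to enter the decay phase with a small value of $V_t$. The warm-up achieves this, because $\gamma_0=0$ gives $d_0=0$. This leads to our main result.

**Theorem 1.** Let Assumptions 1–3 hold, and run RAPSA with the stepsizes (6), where $\gamma\le1/(4\Lambda)$ and $c\ge3$. Then, for every $t\ge0$,

$$\mathbb E[F(x^t)-F(x^*)]\le4\sigma^2\gamma_t+2\big(F(x^0)-F(x^*)\big)\prod_{u=T_0}^{t-1}(1-rm\gamma_u),\tag{16}$$

where an empty product equals one. If $T_1<\infty$, then also $x^t\to x^*$ almost surely. In particular, the choice $T_1=T_0=\lceil12\Lambda/(rm)\rceil$ and $\gamma=3/(rmT_0)$ gives, for every $t\ge1$,

$$\mathbb E[F(x^t)-F(x^*)]\le\frac{12\sigma^2}{rmt}+2\Big(\frac{T_0}t\Big)^3\big(F(x^0)-F(x^*)\big).\tag{17}$$

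*Proof:* See Appendix C.

Compared with (2), the noise term in (17) has lost the factor $M/m$, and $K$ has become $\sigma^2$. Compared with [7], it has lost the factor $\log t$. It depends on neither $p$ nor $N$, and no Hessian is assumed to exist. Smoothness only sets the length of the warm-up, which is why (17) is compatible with the nonsmooth lower bound of [12].

The plateau makes the initial error decay geometrically. With $T_1=\infty$, (16) gives linear convergence to the level $4\gamma\sigma^2$, whereas the constant-stepsize level in [1] is $\gamma MK/(4m)$. For $\sigma>0$, keep $T_0$ and $\gamma$ as in (17), and let $T_1$ be the first $t\ge T_0$ with $e_0(1-rm\gamma)^{t-T_0}\le\gamma\sigma^2$. Then $e_t\le6\sigma^2\gamma_t$ from $T_1$ on. This single schedule therefore reaches and keeps every accuracy $\epsilon$ after

$$O\Big(\frac\Lambda{rm}\log\Big(2+\frac{e_0}\epsilon\Big)+\frac{\sigma^2}{rm\epsilon}\Big)$$

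iterations. For $r=1$, a complexity of this form was known for an average of the iterates with horizon-dependent stepsizes [8].

We next return to the schedule (5). For the asymptotic statement, Assumption 2 can be weakened as follows.

**Assumption 4.** The gradient $\nabla F$ is $M$-Lipschitz. The function $\rho(x):=\mathbb E\|\nabla f(x,\Theta)-\nabla f(x^*,\Theta)\|^2$ is bounded by a multiple of $1+\|x-x^*\|^2$ and tends to zero as $x\to x^*$.

For convex losses, the last condition follows from the growth bound (Appendix D). Assumption 4 then amounts to the hypotheses of [1], with the uniform second-moment bound relaxed to quadratic growth.

**Theorem 2.** Let Assumptions 1 and 3 hold, and run RAPSA with the stepsizes (5).

(i) Under Assumption 2, if $\gamma\le1/(4\Lambda)$ and $c\ge3$, then for every $t\ge0$, with $K_0:=\mathbb E\|\nabla f(x^0,\Theta)\|^2$,

$$\mathbb E[F(x^t)-F(x^*)]\le\frac{4c\,\sigma^2}{rm(t+T_0)}+\frac{cK_0}{2rm}\Big(\frac{T_0}{t+T_0}\Big)^c.\tag{18}$$

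(ii) Under Assumption 4, for every $c>1/2$,

$$\limsup_{t\to\infty}\ t\,\mathbb E[F(x^t)-F(x^*)]\le\Big[1+\Big(1-\frac1{2c}\Big)^2\Big]\cdot\frac{c^2}{4c-2}\cdot\frac{\sigma^2}{rm}.\tag{19}$$

*Proof:* See Appendix D.

Thus, over the whole stepsize range of [1], the factor $M/m$ in (2) can asymptotically be replaced by a number smaller than two. At $c=1$, the right side of (19) is $5\sigma^2/(8rm)$. In (18), omitting the warm-up costs a longer transient: the second term falls to order $K_0/(rmt)$ once $t+T_0\ge T_0^{c/(c-1)}$.

Without strong convexity, $d_t$ does not contract, but repeating the warm-up resets it. Consider the sawtooth schedule

$$\gamma_t=\gamma\,\frac{t+1-2^k}{2^k}\qquad\text{for }2^k\le t+1<2^{k+1},\quad k=0,1,\dots\tag{20}$$

**Theorem 3.** Let Assumptions 1–3 hold with $m=0$, and run RAPSA with the stepsizes (20), where $0<\gamma\le1/(4\Lambda)$. Then, for every $t\ge0$,

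$$\mathbb E[F(x^t)-F(x^*)]\le\frac{128\|x^0-x^*\|^2}{r\gamma(t+1)}+36\gamma\sigma^2.\tag{21}$$

*Proof:* See Appendix E.

When $\sigma=0$, this is an $O(1/t)$ rate at all times. For SGD with a constant stepsize, the bound of [15] has the form (21) multiplied by $\log^3t$. Theorem 3 shows that a horizon-free schedule need not lose any logarithm on smooth convex losses. It does not decide whether a constant stepsize loses one.

## IV. Lower Bounds

A standard quadratic example shows that the noise term of Theorem 1 has the right dependence on $\sigma$, $r$, $m$, and $t$.

**Proposition 2.** Let $f(x,\theta)=\frac m2\|x\|^2+\theta^Tx$, with $\mathbb E\theta=0$, $\sigma>0$, and $x^0\ne0$. For any deterministic stepsizes, including horizon-dependent ones, RAPSA satisfies

$$e_t\ge\big(e_0^{-1}+2rmt/\sigma^2\big)^{-1}.\tag{22}$$

*Proof:* See Appendix F.

Hence no schedule has a worst-case asymptotic constant below $\sigma^2/(2rm)$, and (19) with $c=1$ is within $25\%$ of this value. Optimality here refers to the worst case for given $\sigma$, $r$, and $m$. Optimality relative to a particular Hessian and noise covariance is a different question [19].

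The next result shows that the logarithm returns if the noise is independent but not identically distributed. It is a smooth counterpart of the nonsmooth lower bounds in [10]–[12], [16].

**Proposition 3.** Let $\kappa=M/m\ge2$, and fix stepsizes with $0\le\gamma_t\le1/(2M)$ and $\sum_t\gamma_t=\infty$. Consider $x^{t+1}=x^t-\gamma_t(\nabla F(x^t)+\xi^t)$ with $x^0=x^*$. Here $F$ is a quadratic in any dimension with Hessian spectrum in $[m,M]$, and the $\xi^t$ are independent and centered with $\|\xi^t\|\le\sigma$, where $\sigma>0$. If $e_T\le A\sigma^2/(mT)$ for all $T\ge1$ and all such instances, then

$$A\ge\tfrac1{89}\log(2\kappa/3).$$

*Proof:* See Appendix G.

An analysis that uses only unbiasedness and a variance bound, as that of [7] does, therefore cannot prove (17).

## V. Conclusions

With a linear warm-up, RAPSA attains the optimal noise term $O(\sigma^2/(rmt))$ at every iteration, without averaging and without a horizon. To our knowledge this is also new for SGD. The original stepsizes attain the same order after a longer transient, and repeated warm-ups remove the logarithms in the convex case. We leave open whether the warm-up can be dropped at no cost in the transient.

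## Appendix

Under either Assumption 2 or Assumption 4, $\mathbb E\|G^t(x)\|^2$ grows at most quadratically in $x$. All expectations below are therefore finite.

### A. Proofs of Lemmas 1 and 2

Each block is selected with probability $r$, independently of its mini-batch, and is then scaled by $1/r$. Taking expectations block by block and adding the squared block norms proves Lemma 1. In particular, $\mathbb E\|G^t(x^*)\|^2=s^2$, and (7) gives

$$\mathbb E\|G^t(y)-G^t(x)\|^2\le2\ell\,\mathcal B(y,x).\tag{23}$$

To prove (11), abbreviate $x=x^t$, $y=y^t$, $G=G^t$, $a=\eta_{t+1}$, and $b=\eta_t$. The pair $(x,y)$ is independent of $G$. We use the identities

$$\nabla F(y)^T(y-x)=F(y)-F(x)+\mathcal B(x,y),\qquad\nabla F(x)^T(y-x)=F(y)-F(x)-\mathcal B(y,x),$$

$$\|au-bv\|^2=ab\|u-v\|^2+(a-b)\big(a\|u\|^2-b\|v\|^2\big).$$

Expanding $y^{t+1}-x^{t+1}=(y-x)-(aG(y)-bG(x))$ and averaging over $G$ gives

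$$\begin{aligned}\mathbb E_G\|y^{t+1}-x^{t+1}\|^2={}&\|y-x\|^2-2a\mathcal B(x,y)-2b\mathcal B(y,x)+ab\,\mathbb E_G\|G(y)-G(x)\|^2\\&-2(a-b)\Big[F(y)-\tfrac a2\mathbb E_G\|G(y)\|^2-F(x)+\tfrac b2\mathbb E_G\|G(x)\|^2\Big].\end{aligned}$$

By (23) and $\ell a\le1/4$, the last term of the first line is at most $\frac b2\mathcal B(y,x)$. By Assumption 1, the right side of the first line is then at most $(1-ma-\frac34mb)\|y-x\|^2$. Since $(y^t,G^t)$ has the law of $(x^{t+1},G^{t+1})$, the bracket has expectation $\phi_{t+1}-\phi_t$. This proves (11).

Assumption 1 gives $\nabla F(x)^T(x-x^*)\ge F(x)-F(x^*)+\frac m2\|x-x^*\|^2$. Hence

$$D_{t+1}\le(1-m\eta_t)D_t-2\eta_te_t+\eta_t^2q_t.$$

This is the first inequality in (12). It uses neither Assumption 2 nor the stepsize restriction. The second follows from the equality of laws and the Cauchy–Schwarz inequality:

$$D_{t+1}=\mathbb E\|(x^t-x^*)+(y^t-x^t)\|^2\ge D_t-2\sqrt{D_td_t}+d_t.$$

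Finally, (23) gives $q_t\le2\mathbb E\|G^t(x^t)-G^t(x^*)\|^2+2s^2\le4\ell e_t+2s^2$. Thus $\phi_t\ge(1-2\ell\eta_t)e_t-s^2\eta_t\ge\frac12e_t-s^2\eta_t$, which is (13). ∎

### B. Proof of Proposition 1

Write $\tau=\tau_t$ and $W_t:=m\tau(\tau-1)d_t/(2c)$. We have $m\eta_t=c/\tau$. This is at most $1/4$ because $m\le\Lambda\le\ell$, so $\tau\ge12$ and $W_t\ge0$. Also,

$$\eta_t-\eta_{t+1}=\frac c{m\tau(\tau+1)}=\frac{\eta_t}{\tau+1}.$$

Multiply (11) by $m\tau(\tau+1)/(2c)$ and use $\eta_t\ge\eta_{t+1}$ to get

$$W_{t+1}\le\frac{\tau+1-7c/4}{\tau-1}\,W_t+\phi_{t+1}-\phi_t.$$

For $c\ge3$ the numerator is at most $\tau-1-c$, so the fraction is at most $1-c/\tau=1-m\eta_t$. Substituting $W_t=V_t+\phi_t+2s^2\eta_t$, and likewise for $W_{t+1}$, yields

$$V_{t+1}\le(1-m\eta_t)V_t-m\eta_t(\phi_t+2s^2\eta_t)+2s^2(\eta_t-\eta_{t+1}).$$

By (13), $\phi_t\ge-s^2\eta_t$. The last two terms thus add up to at most $s^2\eta_t\big(\frac2{\tau+1}-\frac c\tau\big)\le0$. This proves the first claim.

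For the second claim, maximize the right side of (12) over $D_t\ge0$. Whenever $m\eta_t>0$, this gives

$$\phi_t\le\frac{1-m\eta_t}{2m\eta_t^2}\,d_t.\tag{24}$$

Here the right side equals $m\tau(\tau-c)d_t/(2c^2)\le W_t/3$. Therefore $2\phi_t\le W_t-\phi_t=V_t+2s^2\eta_t$, and (13) gives $e_t\le V_t+4s^2\eta_t$. ∎

### C. Proof of Theorem 1

Let $\eta:=r\gamma$ and $P_t:=\prod_{u=T_0}^{t-1}(1-m\eta_u)$. Define $H_t:=T_0d_t/(2\eta)=mT_0^2d_t/(2c)$.

*Warm-up.* For $t<T_0$ we have $\eta_{t+1}-\eta_t=\eta/T_0$, so (11) gives $H_{t+1}+\phi_{t+1}\le H_t+\phi_t$. Since $\eta_0=0$, we have $H_0=0$ and $\phi_0=e_0$. Hence

$$\frac{T_0}{2\eta}\,d_t+\phi_t\le e_0\qquad(0\le t\le T_0).\tag{25}$$

This step is valid for $m=0$ too. By (13), it gives $e_t\le2e_0+2s^2\eta_t$, which proves (16) for $t\le T_0$. It also gives $H_{T_0}\le e_0+s^2\eta$.

*Plateau.* For $T_0\le t<T_1$, (11) gives $d_{t+1}\le(1-m\eta)d_t$. So $H_t\le P_te_0+s^2\eta$ for $T_0\le t\le T_1$. In this range, (24) gives $\phi_t\le H_t/c\le H_t/3$. By (13), $e_t\le P_te_0+3s^2\eta$.

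*Decay.* Since $\tau_{T_1}=T_0$ and $-\phi_{T_1}\le s^2\eta$,

$$V_{T_1}\le H_{T_1}-\phi_{T_1}-2s^2\eta\le P_{T_1}e_0.$$

Proposition 1 gives $e_t\le P_te_0+4s^2\eta_t$ for $t\ge T_1$. This completes the proof of (16).

If $T_1=T_0$, then $\gamma_t\le c/(rmt)$ for all $t\ge1$. The inequality

$$1-c/u\le e^{-c/u}\le\big(u/(u+1)\big)^c\tag{26}$$

gives $P_t\le(T_0/t)^c$. Taking $c=3$ proves (17).

Almost sure convergence follows by the usual argument [1], [4]. With $Z_t:=\|x^t-x^*\|^2$, there is a constant $C$ such that

$$\mathbb E[Z_{t+1}\mid x^0,\dots,x^t]\le(1+C\eta_t^2)Z_t-2m\eta_tZ_t+C\eta_t^2.$$

For $T_1<\infty$ we have $\sum_t\eta_t^2<\infty$. The Robbins–Siegmund theorem [20] then shows that, almost surely, $Z_t$ converges and $\sum_t\eta_tZ_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. ∎

### D. Proof of Theorem 2

*Part (i).* Apply Proposition 1 with $T_1=0$. We have $d_0=\eta_0^2q_0$, $\eta_0=c/(mT_0)$, and $q_0=K_0/r$. Together with $-\phi_0\le s^2\eta_0$, these give $V_0\le cK_0/(2rm)$. Now (18) follows from (15) and (26).

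*Assumption 4 for convex losses.* Let $\psi(x):=f(x,\Theta)-f(x^*,\Theta)-\nabla f(x^*,\Theta)^T(x-x^*)$. By convexity, on the cube $x^*+[-2,2]^p$ we have $0\le\psi\le Y:=\max_v\nabla\psi(v)^T(v-x^*)$, where $v$ ranges over the vertices. The growth bound makes $Y$ square integrable. For $\|x-x^*\|\le1$ and any unit vector $u$, we have $\nabla\psi(x)^Tu\le\psi(x+u)-\psi(x)\le Y$. A differentiable convex function has a continuous gradient, so dominated convergence gives $\rho(x)=\mathbb E\|\nabla\psi(x)\|^2\to0$.

*Part (ii).* We replace the lag of one iteration by a lag proportional to $t$, and couple the noise through the central limit theorem. Take $x^*=0$ and $a:=c/m$, so that $\eta_t=a/(t+T_0)$. Write $\|X\|_2:=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathcal W(X,X')$ be the 2-Wasserstein distance between the laws of $X$ and $X'$.

*Step 1: Moments.* By (8) and Assumption 4, $q_t\le C(1+D_t)$. Strong convexity gives $D_{t+1}\le(1-2m\eta_t)D_t+\eta_t^2q_t$. For any $\alpha\in(1,2c)$ and all large $t$, it follows that $D_{t+1}\le(1-\alpha/t)D_t+C/t^2$. By induction, $D_t=O(1/t)$.

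For each $\epsilon>0$ there is a $C_\epsilon$ with $\rho(x)\le\epsilon+C_\epsilon\|x\|^2$. Hence $\mathbb E\rho(x^t)\to0$ and $q_t\to s^2$. Moreover, the martingale differences $\zeta^t:=G^t(x^t)-G^t(0)-\nabla F(x^t)$ satisfy $\|\zeta^t\|_2\to0$.

*Step 2: A geometric grid.* Fix $\lambda\in(1,2]$ and an integer $k\ge1$ so large that $h:=(\log\lambda)/k$ satisfies $ahM\le1$. Let $n_j:=\lfloor e^{jh}\rfloor$ and $X_j:=x^{n_j}$. From now on, $C$ denotes constants independent of $\lambda$, $k$, and $j$, and limits are taken as $j\to\infty$. With sums over $n_j\le t<n_{j+1}$,

$$\sum\eta_t\to ah,\qquad n_j\sum\eta_t^2\to a^2(1-e^{-h})\le a^2h.$$

We can write

$$X_{j+1}=X_j-ah\nabla F(X_j)-\Xi_j-R_j,\qquad\Xi_j:=\sum\eta_tG^t(0),\tag{27}$$

where $\Xi_j$ is centered and independent of $X_j$, and

$$R_j:=\sum\eta_t\big(\nabla F(x^t)-\nabla F(X_j)\big)+\Big(\sum\eta_t-ah\Big)\nabla F(X_j)+\sum\eta_t\zeta^t.$$

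By Step 1, the last two terms have $\|\cdot\|_2$-norm $o(n_j^{-1/2})$. For $n_j\le u<n_{j+1}$ and large $j$, separating the drift from the martingale part gives

$$\|x^u-X_j\|_2\le M\sum\eta_t\sqrt{D_t}+\Big(\sum\eta_t^2q_t\Big)^{1/2}\le C\sqrt{h/n_j}.$$

Therefore $\limsup\sqrt{n_j}\,\|R_j\|_2\le Ch^{3/2}$.

*Step 3: Comparing $X_j$ with $X_{j+k}$.* The vectors $G^t(0)$ are i.i.d., centered, and square integrable. By the Lindeberg theorem, $\sqrt{n_j}\,\Xi_j$ converges in law to a centered Gaussian vector $Z$ with $\mathbb E\|Z\|^2\le a^2s^2h$. The second moments converge as well, so the convergence holds in $\mathcal W$ [21, Theorem 6.9]. Since $n_{j+k}/n_j\to\lambda$, we also have $\sqrt{n_j}\,\Xi_{j+k}\to\lambda^{-1/2}Z$ in $\mathcal W$. Thus

$$\limsup n_j\mathcal W(\Xi_j,\Xi_{j+k})^2\le\beta^2h,\qquad\beta:=(1-\lambda^{-1/2})as.$$

Let $w_j:=\mathcal W(X_j,X_{j+k})$. Take an optimal coupling of the laws of $X_j$ and $X_{j+k}$ and, independently, one of the laws of $\Xi_j$ and $\Xi_{j+k}$. The map $x\mapsto x-ah\nabla F(x)$ is $(1-ch)$-Lipschitz, and the noise difference is centered. So (27) and the triangle inequality give

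$$w_{j+1}\le\big[(1-ch)^2w_j^2+\mathcal W(\Xi_j,\Xi_{j+k})^2\big]^{1/2}+\|R_j\|_2+\|R_{j+k}\|_2.$$

By Step 1, $\Delta:=\limsup\sqrt{n_j}\,w_j\le C$. Multiplying by $\sqrt{n_j}$, passing to the limit superior, and squaring gives $e^{-h}\Delta^2\le(1-ch)^2\Delta^2+\beta^2h+Ch^{3/2}$. Consequently,

$$(2c-1)\Delta^2\le\beta^2+C\sqrt h.\tag{28}$$

*Step 4: Objective values.* Let $n=n_j$ and $n'=n_{j+k}$, with $j$ large. Put $\pi_t:=\prod_{t<u<n'}(1-m\eta_u)$ and $P:=\pi_{n-1}$, so that $P\to\lambda^{-c}$. Multiply the first inequality of (12) by $\pi_t$ and sum over $n\le t<n'$. Since $\sum m\eta_t\pi_t=1-P$,

$$\frac{2(1-P)}m\min_{n\le t<n'}\phi_t\le PD_n-D_{n'}\le P\big(\sqrt{D_{n'}}+w_j\big)^2-D_{n'}\le\frac{w_j^2}{1-P}.$$

Let $t$ attain the minimum. Then $e_t=\phi_t+\eta_tq_t/2$, with $n\eta_tq_t\le as^2+o(1)$. Smoothness of $F$ gives $e_{u+1}\le e_u+M\eta_u^2q_u/2$ for all $u$. Hence $e_T\le e_t+C(\log\lambda)/n$ for $n'\le T\le n_{j+k+1}$. These ranges cover all large $T$, and in them $T\le(\lambda^2+o(1))n$. With (28), we obtain

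$$\limsup_{T\to\infty}Te_T\le\lambda^2\Big[\frac{as^2}2+\frac{m(\beta^2+C\sqrt h)}{2(2c-1)(1-\lambda^{-c})^2}+C\log\lambda\Big].$$

Let $k\to\infty$ and then $\lambda\downarrow1$. Since $(1-\lambda^{-1/2})/(1-\lambda^{-c})\to1/(2c)$, the right side tends to

$$\frac{s^2}m\Big(\frac c2+\frac1{8(2c-1)}\Big),$$

which equals the right side of (19). ∎

### E. Proof of Theorem 3

Let $\eta:=r\gamma$, $R:=\|x^0-x^*\|$, and $u_k:=e_{2^k-1}$. Cycle $k$ starts at time $2^k-1$ and consists of $n=2^k$ steps of normalized sizes $\eta i/n$, for $0\le i<n$. By (12) and (13), $D_{t+1}\le D_t+2s^2\eta_t^2$. The squares $\eta_t^2$ of cycles $0,\dots,k$ add up to at most $2n\eta^2/3$. So the mean squared distance to $x^*$ at the end of cycle $k$ is at most

$$\bar D:=R^2+\tfrac43n\eta^2s^2.$$

Apply Lemma 2 to the run that starts at $x^{2^k-1}$ and uses the steps $\eta\min\{i/n,1\}$. It agrees with the actual run for $0\le i\le n$. In this paragraph, subscripts refer to its local time $i$. By (25),

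$$\frac n{2\eta}\,d_i+\phi_i\le u_k\qquad(0\le i\le n).$$

By (13), the error throughout the cycle is therefore at most $2u_k+2s^2\eta$. If $\phi_n>0$, then $d_n\le2\eta u_k/n$, and (12) gives

$$\phi_n\le\frac{\sqrt{\bar Dd_n}}\eta\le\sqrt{\frac{2\bar Du_k}{\eta n}}\le\frac{u_k}8+\frac{4\bar D}{\eta n}.$$

The final bound is trivial if $\phi_n\le0$. Using (13) again,

$$u_{k+1}\le\frac{u_k}4+\frac{8R^2}{\eta2^k}+\frac{38}3s^2\eta.$$

Since $u_0\le\Lambda R^2/2\le R^2/(8\eta)$, induction gives $u_k\le32R^2/(\eta2^k)+17s^2\eta$. For $t$ in cycle $k$ we have $2^k>(t+1)/2$, so the bound $2u_k+2s^2\eta$ yields (21). ∎

### F. Proof of Proposition 2

Here $x^*=0$ and $e_t=mD_t/2$. By (8), $q_t=(m^2D_t+\sigma^2)/r\ge m^2D_t+s^2$. Therefore

$$D_{t+1}=(1-2m\eta_t)D_t+\eta_t^2q_t\ge(1-m\eta_t)^2D_t+\eta_t^2s^2\ge\frac{s^2D_t}{s^2+m^2D_t},$$

where the last step minimizes over $\eta_t$. Thus $1/D_{t+1}\le1/D_t+m^2/s^2$, and summing gives (22). ∎

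### G. Proof of Proposition 3

Let $\Gamma_{t,T}:=\sum_{t<u<T}\gamma_u$ and $S_n:=\sum_{u=1}^n\gamma_u$. For a given $T$, take $F(x)=\frac12\sum_{t=0}^{T-1}\lambda_tx_t^2$ on $\mathbb R^T$, with $\lambda_t\in[m,M]$. For $t<T$, let $\xi^t$ be $\sigma$ times the $t$-th coordinate vector, with an independent fair sign. Let $\xi^t=0$ afterwards. Since $1-z\ge4^{-z}$ on $[0,1/2]$,

$$\frac A{mT}\ge\frac{e_T}{\sigma^2}=\frac12\sum_{t<T}\lambda_t\gamma_t^2\prod_{t<u<T}(1-\lambda_t\gamma_u)^2\ge\frac12\sum_{t<T}\lambda_t\gamma_t^2\,16^{-\lambda_t\Gamma_{t,T}}.$$

First choose all $\lambda_t=m$, and keep one fixed term with $\gamma_t>0$. This gives

$$\liminf_{T\to\infty}\frac{mS_T}{\log T}\ge\frac1{\log16}.\tag{29}$$

Next, call a pair $t<T$ admissible if $\Gamma_{t,T}\in[1/M,1/m]$. Choosing $\lambda_t=1/\Gamma_{t,T}$ for admissible pairs gives

$$\frac A{mT}\ge\frac1{32}\sum_{t:\,(t,T)\text{ admissible}}\frac{\gamma_t^2}{\Gamma_{t,T}}.\tag{30}$$

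For fixed $t$, the first admissible $T$ has $\Gamma_{t,T}\le3/(2M)$, and the last has $\Gamma_{t,T+1}>1/m$. Since $\gamma_T/\Gamma_{t,T}\ge\log(\Gamma_{t,T+1}/\Gamma_{t,T})$, the sum of $\gamma_T/\Gamma_{t,T}$ over admissible $T$ is at least $\log(2\kappa/3)$.

Given $n$, let $n'$ be the largest $T$ with $\Gamma_{n,T}\le1/m$. Every admissible pair with $t\le n$ has $T\le n'$, and $S_{n'}\le S_n+2/m$. Multiply (30) by $T\gamma_T$, sum over $1\le T\le n'$, and use $T\ge t$. With the Cauchy–Schwarz inequality, we get

$$\frac Am\Big(S_n+\frac2m\Big)\ge\frac{\log(2\kappa/3)}{32}\sum_{t=1}^nt\gamma_t^2\ge\frac{\log(2\kappa/3)}{32}\cdot\frac{S_n^2}{1+\log n}.$$

Divide by $S_n$ and let $n\to\infty$. The claim follows from (29) and $32\log16<89$. ∎
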